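\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\BR}{\operatorname{BR}}

\title{A Derivative-Free Proof That the Tullock-Based Ride-Hailing
Charging Game Has a Unique Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of a theorem of Maljkovic,
Nilsson, and Geroliminis: their finite-horizon charging game between two
ride-hailing companies, with positive revenue, price, and abandonment
parameters, has exactly one Nash equilibrium in pure strategies. We add up
the gains from unilateral deviations and see, from the convexity of $1/x$
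and $x^2$, that the sum is convex in the current strategies and strictly
concave in the deviations. This leads to one inequality. One substitution in
it gives existence, and another gives uniqueness. The proof uses no
derivatives, no fixed-point or minimax theorem, and no constraint
qualification. As a supplement, we recover the convergence of the projected
gradient method for this game, with an explicit bound on the step size.
\end{abstract}

\section{Introduction}

An electric taxi earns nothing while it charges, and the price of charging
rises when many vehicles plug in together. Competing ride-hailing companies
must therefore plan with each other's schedules in mind. Maljkovic, Nilsson,
and Geroliminis~\cite{MNG24} model this by a game in which revenue is divided
through a Tullock contest and a part of it is lost to customer abandonment.
Their main theorem~\cite[Th.~1]{MNG24} states that, under Slater's condition,
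the game has a unique Nash equilibrium. This is what makes their
receding-horizon policy well defined.

The proofs we know for this model and its close relatives go through Rosen's
theory of concave games~\cite{Rosen}. There, existence comes from Kakutani's
fixed-point theorem. Uniqueness comes from first-order optimality conditions,
once the symmetrized Jacobian of the pseudogradient is shown to be definite.
In~\cite{MNG24}, definiteness is checked by computing a Schur complement. The
many-player extension~\cite{MNG25} instead splits the matrix into three
Hessian terms, as in Goodman's criterion~\cite{Goodman}: each payoff is
strictly concave in the player's own strategy, each is convex in the rivals'
strategies, and their sum is concave. Sonin, Gaitsgori, and
Malinovsky~\cite{SGM} verify Rosen's condition for the same revenue function
under budget constraints. Games with Goodman's structure are also studied in
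the literature on learning, where they are called socially
concave~\cite{EMN,HM}. In particular, Ghosh~\cite[Sec.~4.1]{Ghosh} shows that
their Nash gap decays along continuous best-response dynamics with equal
speeds, extending~\cite{HS}, and that their equilibrium is unique when best
responses are unique. Thus the general principle behind the theorem is known.

In this paper, we give a direct proof that needs none of this theory. Its only
calculation is to add the two profit functions. A single convexity inequality
then replaces the Jacobian, the optimality conditions, and the fixed-point
theorem, and no dynamics have to be constructed. The ingredients are
classical. The sum of deviation gains is the function of Nikaid\^o and
Isoda~\cite{NI}, whose convex-concave case is used to compute equilibria
in~\cite{FR,UR}. The perturbation along a segment is adapted from the
elementary proof of the minimax theorem for strictly convex-concave
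functions; see Karlin~\cite{Karlin}. Our contribution is to combine them into
one short argument that gives both halves of~\cite[Th.~1]{MNG24}.

Section~\ref{sec:model} recalls the game. Section~\ref{sec:NE} proves the
theorem and then turns to computation. Section~\ref{sec:example} works out a
small example, and Section~\ref{sec:conclusion} concludes.

\textit{Notation:} We write $\Z_T=\{0,\dots,T-1\}$, and $-i$ is the rival of
company $i\in\{a,b\}$. Inequalities between vectors are entrywise. For a
positive definite matrix $W$, we put $\langle U,V\rangle_W=U^\top WV$ and
$\|U\|_W^2=\langle U,U\rangle_W$. The Euclidean norm is $\|\cdot\|$, and
$\Pi_{\cZ}$ is the Euclidean projection onto a closed convex set $\cZ$.

\section{Model}\label{sec:model}

The model is that of~\cite{MNG24}. There are $T$ time intervals and $m$
battery levels. In interval $k\in\Z_T$, the vector $x_i[k]\in\R^m$ counts
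the vehicles of company $i$ by level, and $u_i[k]\in\R^m$ counts those sent to
charge. A charging vehicle moves from level $j$ to level $\min\{j+1,m-1\}$.
Among the other vehicles at a level $j\ge1$, a fraction $\alpha_i^j\in[0,1]$
keeps its level and the rest drop to level $j-1$. Vehicles left at level $0$
stay there and serve no customers. Let $C$ and $A_i$ be the transition
matrices of the charging and non-charging vehicles. Both are nonnegative, with
columns summing to one. Starting from a given $x_i[0]=x_i^0\ge0$, we have
\begin{equation}\label{eq:dyn}
x_i[k+1]=A_i\bigl(x_i[k]-u_i[k]\bigr)+Cu_i[k],\qquad
0\le u_i[k]\le x_i[k],\qquad
\phi_i[k]=\Lambda^\top\bigl(x_i[k]-u_i[k]\bigr).
\end{equation}
Here $\Lambda$ is the indicator vector of the levels $j\ge1$, so
$\phi_i[k]\ge0$ is the number of vehicles in service.

\subsection{Problem statement}

Stack the $\phi_i[k]$ into $\Phi_i\in\R^T$ and the $u_i[k]$ into
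$U_i\in\R^{mT}$. The strategy set $\cZ_i$ consists of the pairs
$Z_i=(\Phi_i,U_i)$ allowed by~\eqref{eq:dyn}, and $\cZ=\cZ_a\times\cZ_b$. In
the game $\cG$, company $i$ chooses $Z_i\in\cZ_i$ to maximize
\begin{equation}\label{eq:profit}
J_i(Z_i,Z_{-i})=\sum_{k\in\Z_T}
\frac{\beta[k]\,\phi_i[k]}{\phi_a[k]+\phi_b[k]+\varepsilon[k]}
-\langle U_i,U_a+U_b\rangle_W .
\end{equation}
The parameter $\beta[k]>0$ is the available revenue, $\varepsilon[k]>0$
measures abandonment, and $W$ is the diagonal matrix of the price coefficients
$q^j[k]>0$.

\begin{definition}[Nash equilibrium]
A profile $Z\in\cZ$ is a Nash equilibrium (NE) of $\cG$ if
$J_i(Y_i,Z_{-i})\le J_i(Z_i,Z_{-i})$ for both companies $i$ and every
$Y_i\in\cZ_i$.
\end{definition}

\section{Characterizing the Nash equilibria}\label{sec:NE}

We need little from the fleet dynamics. The set $\cZ_i$ is nonempty, since
never charging is feasible. It is closed and convex, since the
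constraints~\eqref{eq:dyn} are linear, and it is bounded, since they conserve
the number of vehicles. Finally, $U_i$ determines $\Phi_i$, so distinct
feasible strategies have distinct charging schedules.

\begin{theorem}\label{th:main}
Let $\cG$ be given by~\eqref{eq:dyn} and~\eqref{eq:profit}, with all
$\beta[k],\varepsilon[k],q^j[k]>0$. For any initial states $x_a^0,x_b^0\ge0$,
the game has exactly one Nash equilibrium.
\end{theorem}

\begin{proof}
For $Z,Y\in\cZ$, consider the total gain from unilateral deviations,
\[
R(Z,Y)=\sum_{i\in\{a,b\}}\bigl[J_i(Y_i,Z_{-i})-J_i(Z_i,Z_{-i})\bigr].
\]
It is continuous, and $R(Z,Z)=0$. Since $Y$ may differ from $Z$ for one
company alone, $Z$ is a NE if and only if $R(Z,Y)\le0$ for all $Y\in\cZ$.

\smallskip
\emph{Step 1: $R$ is convex in $Z$ and strictly concave in $Y$.}
Write $Z_i=(\Phi_i,U_i)$ and $Y_i=(\Psi_i,V_i)$, where $\Psi_i$ has entries
$\psi_i[k]$, and suppress the index $k$. The two market shares at $Z$ add up
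to $1-\varepsilon/(\phi_a+\phi_b+\varepsilon)$, so
\begin{equation}\label{eq:R}
\begin{split}
R(Z,Y)={}&\sum_{k\in\Z_T}\beta\left[
\frac{\psi_a}{\psi_a+\phi_b+\varepsilon}
+\frac{\psi_b}{\phi_a+\psi_b+\varepsilon}
+\frac{\varepsilon}{\phi_a+\phi_b+\varepsilon}-1\right]\\
&+\|U_a+U_b\|_W^2-\langle V_a,U_b\rangle_W-\langle V_b,U_a\rangle_W
-\|V_a\|_W^2-\|V_b\|_W^2 .
\end{split}
\end{equation}
As a function of $Z$, each fraction is a nonnegative constant divided by a
positive affine function, and the second line is a convex quadratic. Hence $R$
is convex in $Z$. As a function of $Y$, each fraction is either constant or of
the concave form $1-c/(\psi_i+c)$ with $c>0$. The second line is strictly
concave in $(V_a,V_b)$, which determines $Y$. Hence $R$ is strictly concave in
$Y\in\cZ$.

It follows that $R(Z,\cdot)$ has a unique maximizer $\BR(Z)$ on the compact
convex set $\cZ$. The map $\BR$ is continuous: if $Z^n\to Z$, then every limit
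point of $\BR(Z^n)$ maximizes $R(Z,\cdot)$ and so equals $\BR(Z)$.

\smallskip
\emph{Step 2: one inequality.}
Let $Z^*$ minimize the continuous function $Z\mapsto R(Z,\BR(Z))$ over $\cZ$.
Put $Y^*=\BR(Z^*)$ and $d=R(Z^*,Y^*)$, and note that $d\ge R(Z^*,Z^*)=0$. For
any $Z\in\cZ$ and $t\in(0,1)$, let $Z^t=(1-t)Z^*+tZ$ and $Y^t=\BR(Z^t)$. Using
in turn the choice of $Z^*$, convexity, and the choice of $Y^*$, we get
\[
d\le R(Z^t,Y^t)\le(1-t)R(Z^*,Y^t)+tR(Z,Y^t)\le(1-t)d+tR(Z,Y^t).
\]
Thus $R(Z,Y^t)\ge d$. As $t\to0$ we have $Y^t\to Y^*$, and therefore
\begin{equation}\label{eq:key}
R(Z,Y^*)\ge d\ge0\qquad\text{for every }Z\in\cZ.
\end{equation}

\emph{Step 3: two substitutions.}
Taking $Z=Y^*$ in~\eqref{eq:key} gives $d=0$. Since $d=\max_YR(Z^*,Y)$, the
profile $Z^*$ is a NE. Now take $Z$ to be any NE. The maximum of $R(Z,\cdot)$
is then $0$. It is attained at $Z$ and, by~\eqref{eq:key}, at $Y^*$. The
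maximizer is unique, so $Z=Y^*$. Hence there is only one NE.
\end{proof}

This proves~\cite[Th.~1]{MNG24} in full, and its Slater assumption was not
used. A reader who prefers to quote existence, as~\cite{MNG24,MNG25} do, can
replace Steps 2 and 3 by one line. A NE $Z$ is the unique maximizer of
$R(Z,\cdot)$, so two distinct equilibria $Z,Z'$ with midpoint $M$ would give
\[
0=R(M,M)\le\tfrac12R(Z,M)+\tfrac12R(Z',M)<0 .
\]

\subsection{Computing the Nash equilibrium}

Nothing below is needed for Theorem~\ref{th:main}. However, \cite{MNG24} uses
its Jacobian calculation a second time, to prove that a projected gradient
method converges. We show that~\eqref{eq:R} serves that purpose too. Treat
$\Phi_i$ and $U_i$ as independent variables in~\eqref{eq:profit}, and let
$F=-(\nabla_{Z_a}J_a,\nabla_{Z_b}J_b)$ be the pseudogradient.

\begin{lemma}\label{lem:mono}
Under the hypotheses of Theorem~\ref{th:main}, all $Z,Y\in\cZ$ satisfy
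\begin{equation}\label{eq:mono}
(F(Z)-F(Y))^\top(Z-Y)\ge\mu\|Z-Y\|^2,\qquad
\|F(Z)-F(Y)\|\le L\|Z-Y\|,
\end{equation}
with $\mu=\min_{j,k}q^j[k]/(1+mT^2)$ and
$L=3\max_{j,k}\max\{q^j[k],\,\beta[k]/\varepsilon[k]^2\}$.
\end{lemma}

\begin{proof}
The function $R$ is smooth on a neighborhood of $\cZ\times\cZ$ and vanishes on
the diagonal there. At $(Z,Z)$, its gradient in the second argument is
$-F(Z)$, so its gradient in the first argument is $F(Z)$. Compare the convex
function $R(\cdot,Y)$ with its tangent at $Y$, and the concave function
$R(Z,\cdot)$ with its tangent at $Z$. Keeping the exact remainder of the last
two terms of~\eqref{eq:R}, we obtain
\[
F(Y)^\top(Z-Y)\le R(Z,Y)\le F(Z)^\top(Z-Y)-\sum_i\|U_i-V_i\|_W^2 .
\]
By~\eqref{eq:dyn}, $\phi_i[k]$ is affine in $U_i$. The coefficient of $u_i[l]$
is $\Lambda^\top A_i^{k-l-1}C-\Lambda^\top A_i^{k-l}$ for $l<k$, is
$-\Lambda^\top$ for $l=k$, and is zero for $l>k$. Since $A_i$ and $C$ are
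column-stochastic, all $mT^2$ scalar coefficients lie in $[-1,1]$. Hence
$\|Z_i-Y_i\|^2\le(1+mT^2)\|U_i-V_i\|^2$, and the first bound follows.

For the second bound, put $S=\phi_a+\phi_b+\varepsilon\ge\varepsilon$. The
entries of $F$ are $-\beta(\phi_{-i}+\varepsilon)/S^2$ and
$q^j(2u_i^j+u_{-i}^j)$. After reordering the coordinates, its Jacobian is
block diagonal with blocks
\[
\frac{\beta}{S^3}
\begin{bmatrix}
2(\phi_b+\varepsilon)&\phi_b+\varepsilon-\phi_a\\
\phi_a+\varepsilon-\phi_b&2(\phi_a+\varepsilon)
\end{bmatrix}
\qquad\text{and}\qquad
q^j\begin{bmatrix}2&1\\1&2\end{bmatrix}.
\]
Splitting each block into its diagonal and off-diagonal parts bounds their
norms by $3\beta/\varepsilon^2$ and $3q^j$, respectively. Since $\cZ$ is
convex, $F$ is $L$-Lipschitz on $\cZ$.
\end{proof}

The standard contraction argument~\cite[Ch.~12]{FP} now
gives~\cite[Th.~2]{MNG24}.

\begin{theorem}\label{th:alg}
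Under the hypotheses of Theorem~\ref{th:main}, let $\mu,L>0$ be any constants
satisfying~\eqref{eq:mono}, and let $0<\gamma<2\mu/L^2$. From any $Z^0\in\cZ$,
the iterates $Z^{n+1}=\Pi_{\cZ}[Z^n-\gamma F(Z^n)]$ converge to the NE of
$\cG$.
\end{theorem}

\begin{proof}
The NE $Z^*$ maximizes $R(Z^*,\cdot)$, so $F(Z^*)^\top(Y-Z^*)\ge0$ for all
$Y\in\cZ$. Equivalently, $Z^*=\Pi_{\cZ}[Z^*-\gamma F(Z^*)]$. Projection does
not increase distances, so~\eqref{eq:mono} gives
\[
\|Z^{n+1}-Z^*\|^2\le(1-2\gamma\mu+\gamma^2L^2)\,\|Z^n-Z^*\|^2,
\]
and the factor on the right is less than one.
\end{proof}

The constants in Lemma~\ref{lem:mono} can be very conservative. However, they
involve neither the initial states nor the discharge fractions $\alpha_i^j$.

\section{Numerical Example}\label{sec:example}

A small instance shows the function $R$ explicitly. Let $T=m=2$, and let
$\beta[k]=50$ and $\varepsilon[k]=q^j[k]=1$ throughout. Each company starts
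with ten vehicles, all at level $0$. Charging in the last interval only lowers
a company's profit, so we restrict attention to the number $u_i\in[0,10]$ of
vehicles charged in the first one. The profits are then
\[
J_i=\frac{50u_i}{u_a+u_b+1}-u_i(u_a+u_b).
\]
At $(u_a,u_b)=(2,2)$ each company earns $12$, and
\[
R\bigl((2,2),(v_a,v_b)\bigr)=-\sum_{i\in\{a,b\}}
\frac{(v_i-2)^2(v_i+9)}{v_i+3}\le0 .
\]
So $(2,2)$ is the NE. At $(1,1)$ both companies would earn more, namely
$44/3$, but either one could raise its profit to $19$ by switching to its
equilibrium strategy. Thus $R((1,1),(2,2))=26/3\ge0$, in agreement
with~\eqref{eq:key}.

\section{Conclusions}\label{sec:conclusion}

For the charging game of~\cite{MNG24} with positive parameters, existence and
uniqueness of the equilibrium both follow from inequality~\eqref{eq:key},
which rests only on compactness and on the convexity visible in~\eqref{eq:R}.
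The argument does use the fact that the two companies share the same values of
$\beta[k]$, $\varepsilon[k]$, and $W$, since this is what makes their total
profit concave. It therefore does not address the case of company-specific
forecasts raised in~\cite{MNG24}.

\end{document}
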